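# Exact Statistical Limits of First-Order Algorithms for Multi-Task Learning with Shared Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared linear representations are usually trained by following the gradient of a factorized likelihood. Ding, Du and Fang (2026) proved that this attains error $\widetilde O(\sigma^2dk/(NT))$ in $\widetilde O(1)$ iterations when each task's design is a $\delta$-isometry with $\delta\lesssim k^{-1/2}$. Here there are $d$ features, $k$ shared directions and $T\le d$ tasks, each with $N$ samples of noise variance $\sigma^2$. We determine how far this guarantee can be extended by any algorithm that sees the labels only through gradients. The best possible error is

$$
\Theta\!\left(\frac{\sigma^2k}{NT}\Big(\frac{d}{1-\delta}+\frac{\sqrt{dT}}{(1-\delta)^2}\Big)\right).
$$

The upper bound uses $\widetilde O((1-\delta)^{-4})$ gradients. The lower bound holds for up to $cT^{1/17}/k$ gradients, even with known covariates and unlimited computation. The first term alone is the minimax rate, which a spectral estimator attains. Thus first-order optimality ends when the design condition number exceeds the order $\sqrt{d/T}$.

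## 1 Introduction

Multi-task learning (MTL) saves data by fitting one representation for many related tasks. In the linear model, task $t$ has parameter $v_t^*=B^*w_t^*$ with a common matrix $B^*\in\mathbb R^{d\times k}$. The standard training procedure differentiates

$$
\widehat{\mathcal L}(B,W)=\frac1{2N}\sum_{t=1}^T\|y_t-X_t^\top Bw_t\|^2
$$

with respect to the representation $B$ and the heads $W=(w_1,\dots,w_T)$.

The optimal error for this model was first reached efficiently by moment and spectral methods (Niu et al., 2024; Tian et al., 2025). Ding, Du and Fang (2026) showed that a two-phase gradient descent (TPGD) on $\widehat{\mathcal L}$ matches them up to logarithms. Their model allows each design to have any isometry constant $\delta<1$, but their theorem requires $\delta\lesssim k^{-1/2}$. This raises the question: *for which designs can a few gradients of the likelihood deliver the minimax error?*

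We answer it with matching upper and lower bounds. The restriction $\delta\lesssim k^{-1/2}$ can be removed, since $\widetilde O(1)$ gradients suffice for every constant $\delta<1$. Optimality nevertheless fails as $\delta\to1$, by a factor of order $\sqrt{T/d}/(1-\delta)$. Momentum, regularization, preconditioning and moderately wider factorizations cannot avoid this loss.

**Table 1.** Error in units of $\sigma^2dk/(NT)$. Here $\mu=1-\delta$, and $\kappa$ is the condition number of $B^*W^*$.

| Method | Designs | Error | Gradients |
|---|---|---|---|
| Per-task least squares and SVD | $\delta<1$ | $\Theta(\mu^{-1})$ | not gradient-based |
| TPGD (Ding et al., 2026), $\kappa=O(1)$ | $\delta\lesssim k^{-1/2}$ | $\widetilde O(1)$ | $\widetilde O(1)$ |
| **Algorithm 1 (this work)** | $\delta<1$ | $O(\mu^{-1}+\mu^{-2}\sqrt{T/d})$ | $\widetilde O(\mu^{-4})$ |
| **Lower bound (this work)** | $\delta<1$ | $\Omega(\mu^{-1}+\mu^{-2}\sqrt{T/d})$ | $\le cT^{1/17}/k$ |

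**Our Contributions.**

1. We construct diagonal designs on which polynomially many gradients reveal almost nothing about the representation, although a spectral estimator recovers it when $\mu\ll\sqrt{T/d}$. The lower bound is unconditional.
2. We give a polynomial-time first-order algorithm that matches this bound up to an absolute constant. It needs no condition on $\kappa$ and no minimum signal strength.

**Notations.** The letters $c,C,C_0,C_1$ are positive absolute constants. In our statements, $\lesssim$ and $\asymp$ hide only such constants. We write $P_U$ for the orthogonal projection onto a subspace $U$, or onto the column space of a matrix $U$. Matrices carry the trace inner product.

## 2 Related Work

**Multi-Task Learning and Transfer Learning.** Tripuraneni et al. (2021) and Du et al. (2021) established guarantees for shared linear representations. The known lower bounds on estimation error (Tripuraneni et al., 2021; Tian et al., 2025) apply to all estimators, so they do not separate algorithm types. Cai, Chakraborty and Kpotufe (2026) obtain sharp subspace rates for well-conditioned designs by whitening per-task least squares.

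**Matrix Sensing.** The standard nuclear-norm analysis (Negahban and Wainwright, 2011) gives error $O(\mu^{-2})$ in the units of Table 1. Our upper bound is smaller when $d\gg T$ and $\mu\ll1$. Sharp isometry thresholds are known for spurious critical points of factorized objectives (Zhang, 2021; McRae and Zhang, 2026), but these obstruct only local search. In sparse regression, Zhang, Wainwright and Jordan (2014) proved a conditioning gap under a complexity assumption.

**Query Lower Bounds.** The closest work is that of Celentano, Montanari and Wu (2020), who bound the error of general first-order methods for i.i.d. data matrices and a fixed number of iterations. Simchowitz et al. (2018) and Kacham and Woodruff (2023) allow arbitrary adaptive queries to a spiked matrix with homogeneous noise. At constant signal-to-noise ratio, their bounds on the number of rounds are about logarithmic. De and Kunisky (2025) study inhomogeneous noise with the whole matrix observed. In our setting the noise profile is known, the full problem is easy, and polynomially many rounds are needed.

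## 3 Problem Formulation

**Setup.** Let $k\le T\le d\le N$. Task $t$ has a fixed design $X_t\in\mathbb R^{d\times N}$ and labels $y_t=X_t^\top v_t^*+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$. The matrix $M^*=(v_1^*,\dots,v_T^*)=B^*W^*$ has rank at most $k$.

**Data Assumption.** We use Assumption 3.2 of Ding et al. (2026).

**Assumption 3.1.** For some $\delta\in(0,1)$, every $H_t=X_tX_t^\top/N$ satisfies $(1-\delta)I\preceq H_t\preceq(1+\delta)I$.

Put $\mu=1-\delta$ and $\nu=\sigma/\sqrt N$. Let $\mathcal H$ be the operator on $\mathbb R^{d\times T}$ that multiplies column $t$ by $H_t$. A sufficient statistic is

$$
G=\tfrac1N(X_1y_1,\dots,X_Ty_T)=\mathcal HM^*+\nu\mathcal H^{1/2}\Xi ,
$$

where $\Xi$ has i.i.d. standard Gaussian entries. The gradients are

$$
\nabla_B\widehat{\mathcal L}=(\mathcal H(BW)-G)W^\top,\qquad
\nabla_W\widehat{\mathcal L}=B^\top(\mathcal H(BW)-G).\tag{1}
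$$

**Definition 3.2.** A *$K$-gradient algorithm* adaptively chooses $K\ge1$ points $(B,W)\in\mathbb R^{d\times k}\times\mathbb R^{k\times T}$, receives (1) at each, and returns an estimate. It may use randomness and unlimited computation. It is *informed* if it also knows $X_1,\dots,X_T$.

For an informed algorithm, a query is equivalent to reading $GW^\top$ and $B^\top G$. With $O(1)$ queries it can compute a difference of loss values, a Hessian-vector product, or an exact minimizer over one factor. Any regularizer or preconditioner that does not use the labels is free. A gradient at width $k'$ costs $\lceil k'/k\rceil$ queries. The model does not cover initializers that read the labels directly, or minibatches within a task.

**Estimation Error.** The error of $\widehat M$ is $\frac1T\|\widehat M-M^*\|_F^2$. Fix $\Gamma\ge1$, and consider all instances satisfying Assumption 3.1 and $\|M^*\|_F\le\Gamma\nu$. Let $\mathfrak R_K$ be the minimax expected error of $K$-gradient algorithms on this class, and $\mathfrak R$ that of unrestricted estimators. The radius enters our bounds only through $\iota=\log(2d\Gamma/\mu)$.

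## 4 Algorithm

For subspaces $U\subseteq\mathbb R^d$ and $V\subseteq\mathbb R^T$, let

$$\mathcal T(U,V)=\{A:P_{U^\perp}AP_{V^\perp}=0\},$$

and let $\mathcal P$ be the orthogonal projection onto it. Knowing $G^\top u$ and $Gv$ for all $u\in U$ and $v\in V$ is the same as knowing $\mathcal PG$. Both of our bounds use the *information operator* $\mathcal I=(\mathcal P\mathcal H\mathcal P)^\dagger$, which satisfies

$$
\langle S,\mathcal IS\rangle=\sup_{0\ne A\in\mathcal T(U,V)}\frac{\langle A,S\rangle^2}{\langle A,\mathcal HA\rangle}.\tag{2}
$$

The operator $\mathcal D=\mathcal P-\mathcal P\mathcal H\mathcal P$ has norm at most $\delta$. Hence

$$
\mathcal I_m=\sum_{j<m}\mathcal D^j\mathcal P,\qquad
\mathcal J_m=\sum_{j<m}\binom{2j}{j}4^{-j}\mathcal D^j\mathcal P
$$

approximate $\mathcal I$ and $\mathcal I^{1/2}$ within $\delta^m/\mu$ in operator norm.

> **Algorithm 1: Debiased Gradient Pursuit**
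>
> **Input:** $k,\delta,\nu,\Gamma$. Set $J=m=\lceil C\iota/\mu\rceil$ and $h=\lceil C\log(2T)\rceil$. Start with $U=\{0\}$ and $V=\{0\}$.
>
> *Phase I (Subspace Growth).* Repeat $J$ times:
>
> 1. Draw standard Gaussian $\zeta\in\mathbb R^{d\times T}$ and $z\in\mathbb R^d$. Set $\widetilde M=\mathcal I_mG+\nu\mathcal J_m\zeta$.
> 2. Define implicitly $\widetilde R=G-\mathcal H\widetilde M$ and
> $$\Phi=\widetilde R^\top\widetilde R-\nu^2\operatorname{diag}(z^\top H_tz)_{t\le T}+C_1\nu^2\sqrt{dT}\,I.$$
> 3. Start from a Gaussian $Q\in\mathbb R^{T\times k}$. Repeat $h$ times: replace $Q$ by $k$ orthonormal columns whose span contains the range of $\Phi Q$. Query $GQ$ for the final $Q$.
> 4. Add to $V$ the final $Q$ and every vector to which $\widetilde R$ was applied. Add to $U$ every vector to which $\widetilde R^\top$ was applied.
>
> *Phase II (Refit).* Output a best rank-$k$ approximation $\widehat M$ of $\mathcal I_mG$.

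Phase I follows the greedy scheme of Shalev-Shwartz et al. (2011), with two changes. It refits on *all* directions queried so far, which makes the residual noise Gaussian given the past. It also adds $\nu\mathcal J_m\zeta$, which restores the noise that the refit removed. The bias of $\widetilde R^\top\widetilde R$ is then diagonal and can be subtracted, leaving fluctuations of order $\nu^2\sqrt{dT}$ instead of $\nu^2d$. This scale is familiar from singular subspace estimation (Cai and Zhang, 2018).

## 5 Theoretical Analysis

### 5.1 Multi-Task Learning

Our main result is the following lower bound.

**Theorem 5.1.** *Let $\delta\in(0,1)$. In each case below, there are designs with diagonal $H_t$ satisfying Assumption 3.1, and a distribution on matrices $M^*$ with exactly $k$ nonzero singular values, all equal to $\lambda$, such that every informed $K$-gradient algorithm has*

$$\mathbb E\|\widehat M-M^*\|_F^2\ge\tfrac12\|M^*\|_F^2=\tfrac12k\lambda^2 .$$

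*(a) If $Kk\le cT^{1/17}$, this holds with $\lambda^2\asymp\nu^2\sqrt{dT}/\mu^2$.*

*(b) If $Kk\le cT$, this holds with $\lambda^2\asymp\nu^2\sqrt{dT}/(\mu^2Kk)$.*

**Remark 5.2.** The instances have $\kappa=1$. In (a), each $H_t$ differs from the identity on an $O(T^{-1/2})$ fraction of its diagonal. For $d=2T$ and $\mu=1/k$, they satisfy $N\asymp\sigma^2dk^2/\lambda^2$. This meets the sample size condition of Ding et al. once $k$ is at least polylogarithmic, yet the error exceeds the minimax rate by a factor of order $k$.

The proof places the signal on a few of many overlapping blocks of weakly measured entries. We first show that any small set of queries carries little information about most blocks. We then supply the algorithm with extra observations that raise its information on a block to an almost deterministic level. This removes the effect of adaptivity, so a second-moment argument applies.

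**Theorem 5.3.** *Under Assumption 3.1 and $\|M^*\|_F\le\Gamma\nu$, Algorithm 1 satisfies*

$$
\frac1T\,\mathbb E\|\widehat M-M^*\|_F^2\lesssim\frac{\sigma^2k}{NT}\Big(\frac d\mu+\frac{\sqrt{dT}}{\mu^2}\Big).
$$

*It uses $O(\mu^{-4}\iota^6)$ gradients and $\operatorname{poly}(d,\mu^{-1},\iota)$ further operations. If it is informed, $O(\mu^{-1}\iota^2)$ gradients suffice.*

**Corollary 5.4.** *If $\Gamma\ge d/\mu$ and $C\mu^{-4}\iota^6\le K\le cT^{1/17}/k$, then*

$$
\mathfrak R\asymp\frac{\sigma^2dk}{(1-\delta)NT},\qquad
\frac{\mathfrak R_K}{\mathfrak R}\asymp1+\frac1{1-\delta}\sqrt{\frac Td}.
$$

*For informed algorithms, the same holds from $K\ge C\mu^{-1}\iota^2$ on.*

Part (b) of Theorem 5.1 covers larger budgets. When $\mu\le1/\sqrt{dT}$, it shows that the minimax rate requires $\Omega(T/k)$ gradients. This is tight for informed algorithms, because $\lceil T/k\rceil$ queries reveal $G$.

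### 5.2 Transfer Learning

Consider a new task with isotropic covariates, whose parameter $v_{T+1}^*$ is uniform on the unit sphere of the column space of $B^*$. Even with unlimited target data, a frozen representation $\widehat B\in\mathbb R^{d\times k}$ has excess risk at least

$$\mathcal E(\widehat B)=\min_w\tfrac12\|\widehat Bw-v_{T+1}^*\|^2 .$$

**Corollary 5.5.** *In the setting of Theorem 5.1(a), every informed $K$-gradient algorithm has $\mathbb E\,\mathcal E(\widehat B)\ge0.4$. Per-task least squares followed by a rank-$k$ SVD has $\mathbb E\,\mathcal E(\widehat B)\lesssim\mu\sqrt{d/T}$.*

## 6 Conclusion

For the gradient budgets of Corollary 5.4, likelihood-based first-order methods attain the minimax rate if and only if $1/(1-\delta)\lesssim\sqrt{d/T}$.

Three questions remain open. We have not optimized the exponent $1/17$. Our hard instances put the signal on a small fraction of the tasks, which the main theorem of Ding et al. allows but an incoherence assumption would exclude. Finally, Algorithm 1 uses QR and SVD steps, so our upper bound does not settle the range of $\delta$ for TPGD itself.

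## A Appendix

By rescaling, we take $\nu=1$ throughout.

### A.1 Proof of Theorem 5.1

We prove (a) in full and then give the changes for (b). Put $r=Kk$.

#### A.1.1 Preliminary

The hypothesis forces $T$ to be large. Choose a prime $p\in(T^{1/4}/2,T^{1/4}]$, and set

$$n=p^4,\qquad g=\lfloor d/n\rfloor,\qquad\rho=p/n.$$

For small enough $c$, we have $p\ge3$ and

$$
r^4\le p/\log p,\qquad \max\{16rp^2\rho,\ kp\rho,\ 100k\rho\}\le0.01.\tag{3}
$$

Index $n$ of the tasks by $y\in\mathbb F_p^4$, and $gn$ of the features by $(x,i)\in\mathbb F_p^4\times[g]$. A *line* is a set $x+\mathbb F_p\cdot(1,a,a^2,a^3)$ with $x\in\mathbb F_p^4$ and $a\in\mathbb F_p$. This is the incidence structure of Wenger (1991). A uniformly random line contains any given point with probability $\rho$.

Call the entry $((x,i),y)$ *weak* if $x$ and $y$ lie on a common line. Each point shares a line with at most $p^2$ points, itself included. Let $\mathcal H$ multiply weak entries by $\mu$ and all other entries by $1$. This defines diagonal matrices $H_t$, realized by $X_t=\sqrt N\,(H_t^{1/2},0)$.

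The block $\mathcal B_L=(L\times[g])\times L$ of a line $L$ consists of weak entries. A *signal on $L$* is $S=\gamma bw^\top$, supported on $\mathcal B_L$, where $b$ and $w$ have independent uniform $\pm1$ entries and

$$
\gamma^2=\frac{\epsilon_0}{C_0\rho p\sqrt g},\qquad \epsilon_0=10^{-5},\qquad C_0=2\cdot10^5 .
$$

Then $\|S\|_F^2=\epsilon_0n\sqrt g/C_0\asymp\sqrt{dT}$.

Draw $L_1,\dots,L_k$ uniformly among tuples of pairwise disjoint lines. Draw independent signals $S_l$ on them, and set $M^*=\mu^{-1}\sum_lS_l$. Its nonzero singular values all equal $\lambda=\|S_1\|_F/\mu$, and

$$G=\sum_lS_l+\mathcal H^{1/2}\Xi.$$

The unused rows and columns of $G$ are independent noise. We treat them as internal randomness of the algorithm and work in $\mathbb R^{gn\times n}$.

**Definition A.1.** A line $L$ is *hidden* from $\mathcal T(U,V)$ if there are nonnegative $(\alpha_x)_{x\in L}$ and $(\beta_y)_{y\in L}$, each summing to at most $r^2$, such that every $S$ supported on $\mathcal B_L$ satisfies

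$$
\langle S,\mathcal IS\rangle\le\langle S,\Lambda S\rangle:=C_0\rho\sum_{x,i,y}(1+\alpha_x+\beta_y)\,S_{(x,i),y}^2 .
$$

By (2), a hidden line remains hidden if $U$ and $V$ shrink.

#### A.1.2 Most Lines Are Hidden

**Lemma A.2.** *If $\dim U,\dim V\le r$, then at least $97\%$ of the lines are hidden from $\mathcal T(U,V)$.*

*Proof.* **Step 1: the weak entries.** Apply Lemma B.2 with $\tau=1/(8p^2)$ to $U$, with groups $\{x\}\times[g]$, and to $V$, with singleton groups. Let $\Omega,\Omega'$ be the resulting diagonal matrices, and put $\widetilde U=\Omega U$ and $\widetilde V=\Omega'V$.

For $A\in\mathcal T(U,V)$, the matrix $\widetilde A=\Omega A\Omega'$ lies in $\mathcal T(\widetilde U,\widetilde V)$. Split it orthogonally into $A_1=P_{\widetilde U}\widetilde A$ and $A_2=\widetilde A-A_1$. The columns of $A_1$ lie in $\widetilde U$, and the rows of $A_2$ lie in $\widetilde V$.

The weak entries of a row or column occupy at most $p^2$ groups. They therefore carry at most $1/8$ of the squared norm of each $A_j$, and so at most $1/4$ of $\|\widetilde A\|_F^2$. Since $|\widetilde A|\le|A|$ entrywise,

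$$
\|\widetilde A\|_F^2\le\tfrac43\sum_{e\text{ not weak}}A_e^2\le\tfrac43\langle A,\mathcal HA\rangle .
$$

At most $16rp^2$ points have a weight different from $1$. By (3), a random line $L$ avoids them with probability at least $0.99$. For such $L$ and any $S$ supported on $\mathcal B_L$, we have $\langle A,S\rangle=\langle\widetilde A,S\rangle$. Then (2) and Cauchy–Schwarz give

$$
\langle S,\mathcal IS\rangle\le\tfrac43\big(\|P_{\widetilde U}S\|_F^2+\|SP_{\widetilde V}\|_F^2\big).\tag{4}
$$

**Step 2: averaging over lines.** Split an orthonormal basis matrix of $\widetilde U$ into row blocks $U_x$, one for each group. Put $\ell_x=\|U_x\|_F^2$, so that $\sum_x\ell_x\le r$. Define

$$F_L=\sum_{x\in L}\frac{U_x^\top U_x}{\rho+r\ell_x}.$$

Then $\mathbb E F_L\preceq I$. Lemma B.3, applied entrywise, gives

$$
\mathbb E\|F_L-\mathbb EF_L\|_F^2\le3\rho\sum_x\frac{\ell_x^2}{(\rho+r\ell_x)^2}\le3\rho\sum_x\frac{\ell_x}{4\rho r}\le\frac34 .
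$$

Thus $\mathbb E\|F_L\|_{\rm op}\le2$. Also $\mathbb E\sum_{x\in L}\ell_x\le\rho r$. By Markov's inequality, with probability at least $0.99$ we have both $\|F_L\|_{\rm op}\le400$ and $\sum_{x\in L}\ell_x\le200\rho r$. Every vector $s$ supported on $L\times[g]$ then satisfies

$$
\|P_{\widetilde U}s\|^2=\Big\|\sum_{x\in L}U_x^\top s_x\Big\|^2\le400\sum_{x\in L}(\rho+r\ell_x)\|s_x\|^2 .
$$

The same argument applies to $\widetilde V$, with scores $\ell_y'$. Insert both bounds in (4), and take $\alpha_x=r\ell_x/(200\rho)$ and $\beta_y=r\ell_y'/(200\rho)$. ∎

#### A.1.3 A Hidden Signal Is Undetectable

Fix a line $L$ and an algorithm that queries $G=S+\mathcal H^{1/2}\Xi$. Its *stopped run* ends just before answering the first query after which $L$ would not be hidden.

**Lemma A.3.** *The laws of the stopped transcript under $S=0$ and under a random signal on $L$ are within $0.01$ in total variation.*

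The proof uses the second-moment method, as in Montanari et al. (2015). The device of completing adaptive Gaussian observations to a prescribed total has a scalar analogue in Smith and Thakurta (2022).

*Proof.* When the run ends, $L$ is hidden. Choose the weights $(\alpha,\beta)$ of least Euclidean norm in Definition A.1. Then $\Lambda$ is a function of the transcript, and $\Lambda\succeq\mathcal I_L$, where $\mathcal I_L$ is the compression of $\mathcal I$ to $\mathcal B_L$.

Append to the transcript the observation

$$O=(\Lambda-\mathcal I_L)^{1/2}S+\xi,$$

where $\xi$ is an independent standard Gaussian on $\mathcal B_L$. This can only increase the total variation distance. By Lemma B.1(b), for *every* $S$ supported on $\mathcal B_L$, the extended transcript has likelihood ratio

$$
\mathsf R_S=\exp\big(\langle S,\Theta\rangle-\tfrac12\langle S,\Lambda S\rangle\big),\qquad
\Theta=\mathcal IG+(\Lambda-\mathcal I_L)^{1/2}O .
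$$

Writing $\mathbb E_0$ for expectation under $S=0$, we obtain

$$
\mathsf R_S\mathsf R_{S'}=\mathsf R_{S+S'}\,e^{\langle S,\Lambda S'\rangle},\qquad \mathbb E_0\mathsf R_{S+S'}=1.\tag{5}
$$

Let $S=\gamma bw^\top$ and $S'=\gamma b'w'^\top$ be independent signals. Define

$$
a_x=\frac{\sum_ib_{x,i}b'_{x,i}}{\sqrt g},\quad
a=\frac{\sum_{x\in L}a_x}{\sqrt p},\quad
a'=\frac{\langle w,w'\rangle}{\sqrt p},\quad
a_*=\frac{\max_x|a_x|}{\sqrt{\log p}} .
$$

Since $r^2\le\sqrt{p/\log p}$, all admissible weights satisfy

$$
\begin{aligned}
\langle S,\Lambda S'\rangle
&=\epsilon_0\Big(aa'+\frac{a'}{\sqrt p}\sum_x\alpha_xa_x+\frac a{\sqrt p}\sum_y\beta_yw_yw_y'\Big)\\
&\le\epsilon_0\big(|aa'|+|a'|a_*+|a|\big)\le\epsilon_0\Psi,
\end{aligned}
$$

where $\Psi=1+a^2+a'^2+a_*^2$. This bound does not depend on the transcript. Hence (5) yields

$$\mathbb E_0(\mathbb E_S\mathsf R_S)^2\le\mathbb E_{S,S'}\,e^{\epsilon_0\Psi}.$$

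A normalized Rademacher sum $u$ satisfies $\mathbb Ee^{u^2/4}\le\sqrt2$. By Jensen's inequality, $\mathbb Ee^{a_*^2/4}\le(\sqrt2p)^{1/\log p}\le\sqrt2e$. Hölder's inequality now gives $\mathbb Ee^{\Psi/12}\le e^{1/12}(2\sqrt2e)^{1/3}\le e$, so $\mathbb Ee^{\epsilon_0\Psi}\le e^{12\epsilon_0}$. The total variation distance is at most $\frac12\sqrt{e^{12\epsilon_0}-1}<0.01$. ∎

**Lemma A.4.** *Suppose an informed $K$-gradient algorithm outputs a set $\mathcal C$ containing at most $1\%$ of the lines. Then $\Pr(L_l\in\mathcal C)\le0.1$ for each $l$.*

*Proof.* Condition on the internal randomness and on the other $k-1$ signals, and subtract those signals from $G$. By (3), $L_l$ is uniform on a set containing at least $99\%$ of the lines.

First replace $S_l$ by $0$. The unstopped run is then independent of $L_l$, and its final subspaces have dimension at most $r$. By Lemma A.2, with probability at least $1-0.04/0.99>0.95$, the line $L_l$ is hidden throughout and does not belong to $\mathcal C$.

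For each value of $L_l$, this event is determined by the stopped transcript. By Lemma A.3, it has probability at least $0.94$ when $S_l$ is restored. ∎

#### A.1.4 Proof of Theorem 5.1

**Part (a).** Project $\widehat M$ onto the Frobenius ball of radius $\sqrt k\lambda$, which does not increase the error. Let

$$\mathcal C=\{L:\|\widehat M_{\mathcal B_L}\|_F>\lambda/10\}.$$

A random line has $\mathbb E_L\|\widehat M_{\mathcal B_L}\|_F^2\le\rho k\lambda^2$. So $\mathcal C$ contains at most a fraction $100k\rho\le0.01$ of the lines. If $L_l\notin\mathcal C$, the squared error on $\mathcal B_{L_l}$ is at least $0.81\lambda^2$. The $k$ blocks are disjoint, so Lemma A.4 gives

$$\mathbb E\|\widehat M-M^*\|_F^2\ge0.9\cdot0.81\,k\lambda^2\ge k\lambda^2/2 .$$

**Part (b).** Use the point set $[T]$, with singletons as the lines. Thus $n=T$, $p=1$ and $\rho=1/T$. The second condition in (3) holds for $r\le cT$, and Step 1 of Lemma A.2 is unchanged.

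For $L=\{x\}$, inequality (4) gives $\langle S,\mathcal IS\rangle\le\frac43(\ell_x+\ell_x')\|S\|_F^2$. By Markov's inequality, at least $97\%$ of the lines satisfy $\mathcal I_L\preceq\Lambda:=C_0\rho r\,\mathrm{Id}$. Call these lines hidden, and take $\gamma^2=\epsilon_0/(C_0\rho r\sqrt g)$.

In Lemma A.3 we now have $\langle S,\Lambda S'\rangle=\epsilon_0aa'\le\epsilon_0(1+a^2)$, so its conclusion persists. Lemma A.4 and the argument for (a) then apply with $\|S\|_F^2=\gamma^2g\asymp\sqrt{dT}/r$. ∎

### A.2 Proof of Theorem 5.3

#### A.2.1 Implementation by Gradients

By (1), queries at $(0,W)$ and $(B,0)$ give $GW^\top$ and $B^\top G$. Combining them with the query at $(B,W)$ cancels $G$ exactly, and gives $\mathcal H(BW)W^\top$ and $B^\top\mathcal H(BW)$.

For $k\ge2$, use two blocks of width $\lfloor k/2\rfloor$ in each factor, padded with zeros. Setting $B_2=0$ yields $\mathcal H(B_1W_1)W_2^\top$, and setting $W_2=0$ yields $B_2^\top\mathcal H(B_1W_1)$. For $k=1$ these products follow by polarization, because $\mathcal H(bw^\top)v$ is symmetric in $(w,v)$ and $u^\top\mathcal H(bw^\top)$ is symmetric in $(u,b)$. In particular, $z^\top\mathcal H(z\mathbf 1^\top)=(z^\top H_tz)_t$ costs $O(1)$ gradients.

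The dimensions of $U$ and $V$ never exceed $qk$, where $q=J(h+1)=O(\iota^2/\mu)$. Elements of $\mathcal T(U,V)$ have rank at most $2qk$. So applying $\mathcal D$ costs $O(q^2)$ gradients, and computing $\Phi Q$ costs $O(q)$. The total is $O(Jmq^2)=O(\mu^{-4}\iota^6)$. An informed algorithm needs only the $O(q)$ products with $G$ and $G^\top$.

After these cancellations, the algorithm depends on $G$ only through the products recorded in $U$ and $V$. Lemma B.1 therefore applies.

#### A.2.2 Proof of Phase I

At the start of round $j$, put

$$E=M^*-\mathcal I\mathcal HM^*,\qquad R=\mathcal HE,\qquad e_j=\langle E,\mathcal HE\rangle.$$

Then $e_j$ is the squared $\mathcal H$-distance from $M^*$ to $\mathcal T(U,V)$. Hence $e_{j+1}\le e_j\le2\Gamma^2$ and $\mathcal PR=0$.

**Progress of one round.** The matrix $E-\mathcal PE=P_{U^\perp}M^*P_{V^\perp}$ has rank at most $k$ and Frobenius norm at most $\|E\|_F\le\sqrt{e_j/\mu}$. Since $e_j=\langle R,E-\mathcal PE\rangle$, we get

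$$\sum_{i\le k}\sigma_i(R)^2\ge\mu e_j.\tag{6}$$

For the final $Q$ of the round, $\frac12RQQ^\top$ belongs to the enlarged space $\mathcal T(U,V)$. As $\|\mathcal H\|\le2$,

$$e_{j+1}\le e_j-\tfrac12\|RQ\|_F^2.\tag{7}$$

**The noise.** Let $\Pi=\mathcal H^{1/2}\mathcal I\mathcal H^{1/2}$. Write $\widetilde R=R+Z+\Delta$, where

$$
Z=\mathcal H^{1/2}(\mathrm{Id}-\Pi)\Xi-\mathcal H\mathcal I^{1/2}\zeta,\qquad
\Delta=\mathcal H\big[(\mathcal I-\mathcal I_m)G+(\mathcal I^{1/2}-\mathcal J_m)\zeta\big].
$$

Our choice of $m$ ensures

$$\mathbb E\|\Delta\|_F^2\le8\delta^{2m}\mu^{-2}(4\Gamma^2+3dT)\le\Gamma^{-2}.\tag{8}$$

Given the past, $R$ is fixed. By Lemma B.1(a), $Z$ is conditionally a centered Gaussian with covariance

$$(\mathcal H-\mathcal H\mathcal I\mathcal H)+\mathcal H\mathcal I\mathcal H=\mathcal H.$$

Let $D=\operatorname{diag}(\operatorname{tr}H_t)$ and $\widehat D=\operatorname{diag}(z^\top H_tz)$, so that $\mathbb E\|\widehat D-D\|_F^2\le8dT$. By Lemma C.1 and Markov's inequality, with conditional probability at least $0.9$,

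$$
\|Z^\top Z-\widehat D\|_{\rm op}\le C\sqrt{dT},\qquad\|Z\|_{\rm op}\le C\sqrt d,\qquad\|P_RZ\|_{\rm op}\le C\sqrt T.\tag{9}
$$

Suppose that (9) holds and $\|\Delta\|_F\le1$. For every unit vector $v$,

$$
\begin{aligned}
\big|\|\widetilde Rv\|^2-v^\top\widehat Dv-\|Rv\|^2\big|
&\le C\sqrt{dT}+2\|Rv\|(C\sqrt T+1)+2C\sqrt d+1\\
&\le\tfrac12\|Rv\|^2+\tfrac12C_1\sqrt{dT},
\end{aligned}
$$

provided $C_1$ is large enough. Thus

$$\tfrac12R^\top R\prec\Phi\preceq\tfrac32R^\top R+2C_1\sqrt{dT}\,I.$$

If the event of Lemma C.2 also occurs, then (6) gives

$$\tfrac32\|RQ\|_F^2+2C_1k\sqrt{dT}\ge\operatorname{tr}(Q^\top\Phi Q)\ge\mu e_j/8.$$

By (7), it follows that $e_{j+1}\le(1-\mu/24)e_j+C_1k\sqrt{dT}$.

**The recursion.** The events of (9) and Lemma C.2 hold together with conditional probability at least $1/2$. By (8), $\mathbb E[e_j\mathbf 1\{\|\Delta\|_F>1\}]\le2$. On all remaining outcomes we use $e_{j+1}\le e_j$, and obtain

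$$\mathbb Ee_{j+1}\le(1-\mu/48)\,\mathbb Ee_j+(C_1+1)k\sqrt{dT}.$$

After $J$ rounds, $\mathbb E\langle E,\mathcal HE\rangle\lesssim k\sqrt{dT}/\mu$. Therefore

$$\mathbb E\|E\|_F^2\lesssim k\sqrt{dT}/\mu^2.\tag{10}$$

#### A.2.3 Proof of Phase II

For the final subspaces,

$$\mathcal I_mG=M^*+\mathcal H^{-1/2}\Pi\Xi-E+(\mathcal I_m-\mathcal I)G.$$

By Lemma B.1(a), $\Pi\Xi$ is the conditional expectation of $\Xi$ given the transcript. Jensen's inequality and Lemma C.1 give

$$
\mathbb E\|\mathcal H^{-1/2}\Pi\Xi\|_{\rm op}^2\le\mathbb E\|\mathcal H^{-1/2}\Xi\|_{\rm op}^2\lesssim d/\mu.\tag{11}
$$

As in (8), $\mathbb E\|(\mathcal I_m-\mathcal I)G\|_F^2\le1$. Lemma C.3, (10) and (11) now yield

$$\mathbb E\|\widehat M-M^*\|_F^2\lesssim kd/\mu+k\sqrt{dT}/\mu^2.$$

This proves Theorem 5.3. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 5.4.* Per-task least squares returns $\mathcal H^{-1}G=M^*+\mathcal H^{-1/2}\Xi$. By (11) and Lemma C.3, its rank-$k$ truncation has expected squared error $O(dk/\mu)$.

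For the converse, take $H_t=\mu I$. Give the first $k$ columns of $M^*$ independent uniform entries $\pm\mu^{-1/2}$, and set the other columns to zero. Then $\mu^{-1/2}G=\sqrt\mu M^*+\Xi$ shows each sign in unit Gaussian noise, so the Bayes risk is $\Omega(dk/\mu)$.

This prior and that of Theorem 5.1(a) both satisfy $\|M^*\|_F\le d/\mu$. Combining the two lower bounds with Theorem 5.3 proves the claim. ∎

*Proof of Corollary 5.5.* Let $\mathcal C$ consist of the lines $L$ for which the diagonal of $P_{\widehat B}$ has sum greater than $0.1$ over $L\times[g]$. By Markov's inequality, these form at most a fraction $10k\rho\le0.01$ of all lines.

Let $u_l$ be the unit left singular vector of $S_l$. If $L_l\notin\mathcal C$, then $\|P_{\widehat B}u_l\|^2\le0.1$. Lemma A.4 therefore gives $\mathbb E\|P_{\widehat B}u_l\|^2\le0.2$, and

$$\mathbb E\,\mathcal E(\widehat B)=\frac1{2k}\sum_l\big(1-\mathbb E\|P_{\widehat B}u_l\|^2\big)\ge0.4.$$

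For the spectral estimator, $\|(I-P_{\widehat B})M^*\|_F\le\|\widehat M-M^*\|_F$. Hence $\mathbb E\,\mathcal E(\widehat B)\lesssim(dk/\mu)/(k\lambda^2)\asymp\mu\sqrt{d/T}$. ∎

## B Technical Lemmas

The first lemma is the usual Gaussian conditioning argument (Bolthausen, 2014; Simchowitz et al., 2018).

**Lemma B.1.** *Let $G=S+\mathcal H^{1/2}\Xi$ with $S$ fixed. A procedure observes the projections of $G$ onto finitely many increasing subspaces, each chosen from earlier observations and independent randomness. Let $\mathcal T$ be the last subspace, $\mathcal I$ its information operator, and $\Pi=\mathcal H^{1/2}\mathcal I\mathcal H^{1/2}$.*

*(a) The transcript determines $\Pi\Xi$. Given the transcript, $(\mathrm{Id}-\Pi)\Xi\sim\mathcal N(0,\mathrm{Id}-\Pi)$.*

*(b) The likelihood ratio of the transcript against $S=0$ is $\exp(\langle S,\mathcal IG\rangle-\frac12\langle S,\mathcal IS\rangle)$.*

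*Proof.* The operator $\Pi$ is the orthogonal projection onto $\mathcal H^{1/2}\mathcal T$, and observing $\mathcal PG$ is equivalent to observing $\Pi\Xi$. Suppose inductively that the unobserved part of $\Xi$ is standard Gaussian on its subspace. The next step reveals its component in a subspace determined by the past, and the orthogonal component is independent of it. This proves (a).

For (b), put $\theta=\mathcal H^{-1/2}S$. Under the null law, the full likelihood ratio is $\exp(\langle\theta,\Xi\rangle-\|\theta\|_F^2/2)$. By (a), its conditional expectation is $\exp(\langle\theta,\Pi\Xi\rangle-\|\Pi\theta\|_F^2/2)$, which is the stated expression. ∎

The next lemma is a grouped form of the reweighting lemma of Cohen et al. (2015).

**Lemma B.2.** *Let $\dim U\le r$ and $\tau>0$, and partition the coordinates into groups $x$. There are weights $\omega_x\in[0,1]$, at most $r/\tau$ of them different from $1$, whose diagonal matrix $\Omega$ satisfies $\|u_x\|^2\le\tau\|u\|^2$ for all $u\in\Omega U$ and all $x$.*

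*Proof.* Split a basis matrix of $U$ into row blocks $U_x$, and put $A_x=U_x^\top U_x$. For $\epsilon>0$, minimize the coercive function

$$\log\det\Sigma(s)+\tau\sum_xs_x,\qquad\Sigma(s)=\epsilon I+\sum_xe^{-s_x}A_x,$$

over $s\ge0$. At a minimizer, $e^{-s_x}\operatorname{tr}(\Sigma^{-1}A_x)\le\tau$, with equality whenever $s_x>0$. These numbers sum to at most $r$, so at most $r/\tau$ of the $s_x$ are positive. The same inequality implies $e^{-s_x}A_x\preceq\tau\Sigma$.

Let $\epsilon\to0$ along a sequence on which every $e^{-s_x/2}$ converges, and call the limits $\omega_x$. Then $\omega_x^2A_x\preceq\tau\sum_{x'}\omega_{x'}^2A_{x'}$, as required. ∎

**Lemma B.3.** *For $f:\mathbb F_p^4\to\mathbb R$ and a uniformly random line $L$,*

$$\operatorname{Var}\Big(\sum_{x\in L}f(x)\Big)\le3\rho\sum_xf(x)^2.$$

*Proof.* Expand $f=\sum_\xi\hat f(\xi)\chi_\xi$ in additive characters, so that $\sum_\xi|\hat f(\xi)|^2=n^{-1}\sum_xf(x)^2$. The sum of $f$ over $x+\mathbb F_pv$ equals $p\sum_{\xi\cdot v=0}\hat f(\xi)\chi_\xi(x)$. For $\xi\ne0$, the polynomial $\xi\cdot(1,a,a^2,a^3)$ has at most three roots. Averaging over $x$ and $a$ bounds the variance by $p^2\cdot\frac3p\sum_{\xi\neq0}|\hat f(\xi)|^2$. ∎

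## C Auxiliary Lemmas

**Lemma C.1.** *Let $d\ge T$, and let $Z\in\mathbb R^{d\times T}$ have independent centered Gaussian columns with covariances at most $2I$. For any fixed orthogonal projection $P$ of rank at most $T$,*

$$\mathbb E\|Z^\top Z-\mathbb EZ^\top Z\|_{\rm op}\lesssim\sqrt{dT},\qquad\mathbb E\|Z\|_{\rm op}^2\lesssim d,\qquad\mathbb E\|PZ\|_{\rm op}^2\lesssim T.$$

*Proof.* For a unit vector $v$, the vector $Zv$ is Gaussian with covariance at most $2I$. By Bernstein's inequality, $\|Zv\|^2$ is within $C(\sqrt{du}+u)$ of its mean with probability at least $1-2e^{-u}$. A union bound over a $\frac14$-net of size $9^T$ gives the first claim. The second follows from $\mathbb EZ^\top Z\preceq2dI$. The third is the second applied in a $T$-dimensional space containing the range of $P$. ∎

The next lemma is a standard estimate for subspace iteration (cf. Halko et al., 2011).

**Lemma C.2.** *Given $\Phi$, there is an event of probability at least $0.9$ on which, if $\Phi\succ0$, Step 3 of Algorithm 1 returns $Q$ with $\operatorname{tr}(Q^\top\Phi Q)\ge\frac14\sum_{i\le k}\lambda_i(\Phi)$.*

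*Proof.* In an eigenbasis of $\Phi$ with decreasing eigenvalues, split the Gaussian start into its first $k$ rows $Q_1$ and the remaining rows $Q_2$. With probability at least $0.9$, we have $\|Q_1^{-1}\|_{\rm op}\le C\sqrt k$ and $\|Q_2\|_{\rm op}\le C\sqrt T$. Then $F=Q_2Q_1^{-1}$ has norm at most $2^h$.

Fix $i\le k$, and let $u\in\mathbb R^k$ be supported on its first $i$ coordinates. The vector $\Phi^h(u;Fu)$ lies in the span of the final $Q$. Its component on the top $i$ eigenvectors has norm at least $\lambda_i^h\|u\|$. Its component on eigenvalues below $\lambda_i/2$ has norm at most $\lambda_i^h\|u\|$. So its Rayleigh quotient is at least $\lambda_i/4$. By Courant–Fischer, $\lambda_i(Q^\top\Phi Q)\ge\lambda_i/4$. ∎

**Lemma C.3.** *If $\operatorname{rank}M^*\le k$ and $\widehat M$ is a best rank-$k$ approximation of $M^*+\Delta_1+\Delta_2$, then*

$$\|\widehat M-M^*\|_F^2\le16k\|\Delta_1\|_{\rm op}^2+8\|\Delta_2\|_F^2 .$$

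*Proof.* The matrix $A=\widehat M-M^*$ has rank at most $2k$. By optimality,

$$\|A\|_F^2\le2\langle\Delta_1+\Delta_2,A\rangle\le2\big(\sqrt{2k}\,\|\Delta_1\|_{\rm op}+\|\Delta_2\|_F\big)\|A\|_F.$$

Divide by $\|A\|_F$ and square. ∎
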